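# The worst-case median bias of generalized medians with multivariate kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized median is the median of the values of a kernel on all $m$-subsets of a sample. If it satisfies a central limit theorem with positive variance, it is asymptotically median unbiased. We determine how much of this property holds uniformly. Let $q_m(n)$ be the infimum of the probability that the generalized median of $n$ i.i.d. observations falls on a prescribed side of its target, taken over all kernels and distributions for which the kernel value has no atoms. We prove that $q_2(n)\asymp 1$, that $q_3(n)\asymp\sqrt{(\log n)/n}$, and that $q_m(n)\asymp n^{1-m/2}$ for every even $m$. For odd $m\ge5$ the order is $n^{1-m/2}$ times a factor between two positive powers of $\log n$.

Under strong mixing these lower bounds fail. We give a bivariate Lipschitz kernel and a geometrically mixing sequence, with limit variance zero, whose generalized median exceeds its target almost surely for all $n\ge6$. An application concerns distribution-free confidence intervals for i.i.d. data.

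MSC 62G30, 60E15, 60G10

## 1 Introduction

Generalized medians are basic members of the class of generalized linear ($GL$-) statistics of Serfling (1984). Brazauskas and Serfling (2000) use them for robust estimation: a median unbiased estimator is evaluated on all subsamples of size $m$, and the median of these values is reported. For dependent data and $m=2$ the limit theory is due to Wendler (2011). Fischer, Fried and Wendler (2014, Theorem 2.2) prove asymptotic normality for every $m$ under strong mixing. Their Lemma 3.1 addresses asymptotic median unbiasedness for the Pareto tail index, and they construct confidence intervals by subsampling. Fischer (2017) and Giraudo (2026) treat multivariate kernels under other types of dependence.

In these limit theorems multivariate kernels behave like bivariate ones, and mixing data behave like independent data. We ask whether a very weak consequence of asymptotic normality holds uniformly: does the estimator fall on each side of its target with probability bounded away from zero? For bivariate kernels and independent data the answer is yes. It is no as soon as the kernel is multivariate or the data are dependent.

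We use the following notation. Let $X_1,\dots,X_n$ have distribution $F$, and let $Y_1,\dots,Y_m$ be independent with distribution $F$ and independent of the sample. A kernel is a symmetric measurable function $h$ of $m$ arguments. Put
$$H_n(t)=\binom nm^{-1}\sum_{i_1<\dots<i_m}1_{[h(X_{i_1},\dots,X_{i_m})\le t]},\qquad H_F(t)=\mathbb P(h(Y_1,\dots,Y_m)\le t).$$
We always assume that $H_F$ is continuous. Inverses are defined by $H^{-1}(p)=\inf\{t:H(t)\ge p\}$.

**Definition 1.1.** The generalized median is $\hat\xi_n=H_n^{-1}(1/2)$, and its target is $\xi=H_F^{-1}(1/2)$. For i.i.d. observations let
$$q_m(n)=\inf_{h,F}\ \min\{\mathbb P(\hat\xi_n\le\xi),\ \mathbb P(\hat\xi_n\ge\xi)\}.$$
Thus $1/2-q_m(n)$ is the worst-case median bias.

**Example 1.1.** For $m=1$ we obtain a sample median, and $q_1(n)=1/2$ for odd $n$. The Hodges–Lehmann estimator and the median of the distances $|X_i-X_j|$ have $m=2$.

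**Example 1.2.** Let $h(x,y)=xy$, and let $F$ be continuous and symmetric about zero. Then $\hat\xi_n>0$ exactly if $(\sum_i\operatorname{sign}X_i)^2>n$. The probability of this event tends to $\mathbb P(\chi_1^2>1)\approx0.317$. So $q_2(n)$ does not tend to $1/2$.

**Example 1.3.** The set $\{h\le\xi\}$ can be read as an $m$-uniform hypergraph of density $1/2$. Then $q_m(n)$ measures how rarely a random set of $n$ vertices can be denser than the whole hypergraph.

**Definition 1.2.** A stationary sequence is geometrically strongly mixing if
$$\alpha(l)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge l)\}$$
tends to zero exponentially fast.

Berry–Esseen bounds such as those of Chen and Shao (2007) control the median bias when the linear part of a $U$-statistic dominates, so they do not bound $q_m(n)$. Kuchibhotla (2021) studies the median bias of $M$-estimators. Kuchibhotla, Balakrishnan and Wasserman (2023, 2024) relate median bias to uniformly valid inference, and they treat the $U$-statistic for a squared mean.

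The closest probabilistic results are the inequality of Feige (2006) for sums and the fourth moment method of Berger (1997). With the fourth moment, Alon, Gutin and Krivelevich (2004) show that a nonconstant polynomial of fixed degree in random signs exceeds its mean with probability bounded below. On other product spaces the corresponding constant deteriorates with the smallest atom (O'Donnell, 2014, Chapter 10). In our problem the fourth moment method alone gives $n^{2-m}$, which is the right order only for $m=2$. To our knowledge the order of $q_m(n)$ has not been determined before for any $m\ge2$.

Section 2 states the results, and Section 3 applies them to confidence intervals. Section 4 contains the lemmas and Section 5 the proofs of the theorems. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m$ unless stated otherwise.

## 2 Main Results

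We begin with independent observations.

**Theorem 2.1.** Let $n\ge m\ge2$.

(a) If $m$ is even, then
$$c\,n^{1-m/2}\le q_m(n)\le C\,n^{1-m/2}.$$

(b) If $m$ is odd, then
$$c\,n^{1-m/2}(\log n)^{\kappa_m}\le q_m(n)\le C\,n^{1-m/2}(\log n)^{1/2},$$
where $\kappa_m\in(0,1/2]$ depends only on $m$, and $\kappa_3=1/2$.

For any given Pareto distribution $F$, the upper bounds are attained by Lipschitz kernels, depending on $n$, for which $H_F$ is uniform on $[-1,1]$ and the asymptotic variance is positive.

So $q_m(n)$ is bounded away from zero for $m=2$ and for no larger $m$. The order is exact for $m=3$ and for all even $m$. For odd $m\ge5$ a power of the logarithm is necessary, but we do not determine the correct power.

Under dependence a single model does worse than all of these examples.

**Theorem 2.2.** Let $m\ge2$, and let $F$ be a Pareto distribution. There are a stationary, geometrically strongly mixing sequence with marginal $F$ and a Lipschitz kernel $h$ with the following properties.

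(a) $H_F$ is uniform on $[-1,1]$. Evaluated at any $m$ distinct variables among the $X_i$ and $Y_j$, the kernel has a density bounded by $1$.

(b) If $m=2$, then $\mathbb P(\hat\xi_n\le\xi)=0$ for all $n\ge6$.

(c) If $m\ge3$, then $\mathbb P(\hat\xi_n\le\xi)=O(n^{-r})$ for every $r>0$.

**Remark 2.1.** If the tail index exceeds $1$, the examples in both theorems have the Lipschitz kernels, bounded densities, moments and mixing rates required by Fischer, Fried and Wendler (2014, Theorem 2.2). They do not contradict that theorem. Theorem 2.1 concerns uniformity, and in Theorem 2.2 the limit variance is zero. For i.i.d. data the examples must depend on $n$, see Remark 4.1.

### 2.1 $U$-statistics and Gaussian polynomials

Write $U_n(f)$ for the $U$-statistic with kernel $f$. For $f=2\cdot1_{[h\le\xi]}-1$ we have $\mathbb Ef(Y_1,\dots,Y_m)=0$ and
$$\hat\xi_n\le\xi\iff U_n(f)\ge0.\tag{2.1}$$
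The lower bounds therefore follow from a general inequality for $U$-statistics.

**Theorem 2.3.** Let $X_1,\dots,X_n$ be i.i.d. in any measurable space, and let $n\ge m\ge2$. Let $f$ be a kernel with $|f|\le1$, $\mathbb Ef(Y_1,\dots,Y_m)=0$ and $\mathbb Ef(Y_1,\dots,Y_m)^2\ge v>0$. Then, with $c$ depending only on $m$ and $v$,
$$\mathbb P(U_n(f)>0)\ge\begin{cases}c\,n^{1-m/2},&m\text{ even},\\ c\,n^{1-m/2}(\log n)^{\kappa_m},&m\text{ odd}.\end{cases}$$

The choice $f=\pm(1_{[h\le H_F^{-1}(p)]}-p)$ gives the same lower bounds for every $U$-quantile of fixed level $p\in(0,1)$.

The parity of $m$ enters because a polynomial of odd degree cannot be bounded above. We need a version of this fact that is quantitative and does not depend on the number of variables.

**Theorem 2.4.** Let $Q$ be a multilinear polynomial of odd degree $m\ge3$ in independent standard normal variables, and let $Q_m$ be its homogeneous part of degree $m$. If $\|Q\|_2\le K\|Q_m\|_2$, then
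$$\mathbb P\big(Q\ge c\|Q_m\|_2\big)\ge\exp(-CK^{1/\kappa_m}),$$
where $\kappa_m\in(0,1/2]$ depends only on $m$, and $\kappa_3=1/2$.

Lower bounds for the tails of the absolute value of a polynomial are known (Latała, 2006; Dinur et al., 2007). They do not identify the side on which the large values occur, and Theorem 2.4 is false for even degree.

## 3 Application: Distribution-Free Confidence Intervals

In this section the observations are i.i.d. Split the sample into $B$ blocks of length $k\ge m$, and let $I$ be the interval spanned by the $B$ generalized medians of the blocks. This is the convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024).

**Corollary 3.1.** Fix $\gamma\in(0,1)$. The smallest $B$ for which $\mathbb P(\xi\in I)\ge1-\gamma$ for all $h$ and $F$ is of order $1/q_m(k)$, with constants depending on $\gamma$. It is therefore bounded for $m=2$, of order $\sqrt{k/\log k}$ for $m=3$, and of order $k^{m/2-1}$ for even $m$.

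*Proof.* We have $\mathbb P(\xi\notin I)=\mathbb P(\hat\xi_k>\xi)^B+\mathbb P(\hat\xi_k<\xi)^B$. The supremum over $h$ and $F$ lies between $(1-q_m(k))^B$ and $2(1-q_m(k))^B$. Moreover $q_m(k)\le1/2$, because $H_F$ is continuous. Now apply Theorem 2.1. ∎

The length of $I$ is at most twice the largest error of the block estimators. For bivariate kernels we thus obtain an interval that is always valid and whose length is governed by the actual error of the estimator on a fixed fraction of the sample. This includes degenerate and nearly degenerate kernels. The constants in our proof are not optimized for practical use.

For $m\ge3$ no method has this property, subsampling included. Let $\Lambda(t)=4\operatorname{dist}(t,\mathbb Z)-1$ and
$$h(x_1,\dots,x_m)=\Lambda(x_1+\dots+x_m)-2\min\{1,(\max_ix_i-1)_+\}.$$
Let $F_\epsilon$ be the mixture of the uniform distributions on $[0,1]$ and $[2,3]$ with weights $1-\epsilon$ and $\epsilon$.

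**Proposition 3.1.** Under $F_0$ we have $\hat\xi_n-\xi=O_p(n^{-m/2})$. Let $0<\gamma<1/3$. Every interval with coverage at least $1-\gamma$ under both $F_0$ and $F_{\gamma/n}$ has length at least $m\gamma/n$ with $F_0$-probability at least $1-3\gamma$.

*Proof.* Under $F_0$ the kernel values on distinct $m$-subsets are pairwise independent and uniform on $[-1,1]$. Chebyshev's inequality for $H_n(\pm t)$ gives $\mathbb P(|\hat\xi_n|>t)\le2t^{-2}\binom nm^{-1}$.

For the second claim we use Le Cam's two-point argument. With $\epsilon=\gamma/n$, the target under $F_\epsilon$ is $1-(1-\epsilon)^{-m}\le-m\epsilon$. The laws of the two samples differ by at most $\gamma$ in total variation. Hence under $F_0$ the interval contains both targets with probability at least $1-3\gamma$. ∎

## 4 Preliminary Results

For a centered kernel $f$ and i.i.d. data we use the decomposition of Hoeffding (1948),
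$$U_n=\sum_{j=1}^m\binom mj\binom nj^{-1}S_j,\qquad S_j=\sum_{i_1<\dots<i_j}g_j(X_{i_1},\dots,X_{i_j}).$$
Each $g_j$ integrates to zero in each argument, and $|g_j|\le2^j$ if $|f|\le1$. With $\sigma_j^2=\mathbb Eg_j^2$ we have $\mathbb Ef^2=\sum_j\binom mj\sigma_j^2$.

The first lemma combines the fourth moment method with the comparison of a polynomial and its homogeneous parts in $L^1$ (cf. Kwapień, 1987).

**Lemma 4.1.** Under the assumptions of Theorem 2.3, and with constants depending only on $m$,

(a) $\mathbb E|U_n|\ge c\,n^{-j/2}\sigma_j^2$ for $1\le j\le m$,

(b) $\mathbb P(U_n>0)\ge c\min\{1,\ n\mathbb E|U_n|\}$.

*Proof.* Let $Z=nU_n=\sum_jZ_j$, where $Z_j=n\binom mj\binom nj^{-1}S_j$. Put $s_j^2=\mathbb EZ_j^2\asymp n^{2-j}\sigma_j^2$ and $s^2=\mathbb EZ^2=\sum_js_j^2$.

A term in the expansion of $\mathbb ES_j^4$ vanishes unless each of its indices occurs at least twice. At most $Cn^{2j}$ terms remain, each bounded by $\mathbb Eg_j^4\le C\sigma_j^2$. Hence
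$$\mathbb EZ_j^4\le Cn^{4-2j}\sigma_j^2.\tag{4.1}$$
For every bounded random variable $V\not\equiv0$, Hölder's inequality gives
$$(\mathbb E|V|)^2\ge(\mathbb EV^2)^3/\mathbb EV^4.\tag{4.2}$$
Therefore $\mathbb E|Z_j|\ge cn^{1-j/2}\sigma_j^2$.

Now keep each observation with probability $\rho$ and otherwise replace it by an independent copy. The new statistic has the law of $Z$, and its conditional expectation given the original sample is $\sum_j\rho^jZ_j$. Thus $\mathbb E|\sum_j\rho^jZ_j|\le\mathbb E|Z|$. Taking $\rho=1/m,2/m,\dots,1$ and inverting the Vandermonde matrix gives $\mathbb E|Z_j|\le C\mathbb E|Z|$. This proves (a).

For $j\ge2$, (4.1) implies $\mathbb EZ_j^4\le Cs_j^2$. The term $Z_1$ is a sum of bounded, centered, independent variables, so $\mathbb EZ_1^4\le3s_1^4+Cs_1^2$. It follows that $\mathbb EZ^4\le C(s^4+s^2)$, and (4.2) yields
$$\mathbb E|Z|\ge cs^2/\sqrt{1+s^2}.$$
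Since $\mathbb EZ_+=\mathbb E|Z|/2$, the Cauchy–Schwarz inequality gives
$$\mathbb P(Z>0)\ge(\mathbb E|Z|)^2/(4s^2).\tag{4.3}$$
The right side is at least $c$ if $s\ge1$, and at least $c\,\mathbb E|Z|$ if $s<1$. This proves (b). ∎

**Remark 4.1.** Fix $f$ and $F$, and let $j$ be the first index with $\sigma_j>0$. Then $\mathbb EU_n^2=O(n^{-j})$, so (a) and (4.3) give $\inf_n\mathbb P(U_n>0)>0$.

We next prepare the proof of Theorem 2.4. We use hypercontractivity in the following form (O'Donnell, 2014, Chapters 9 and 11). Let $V$ be a multilinear polynomial of degree at most $m$ in independent variables, each a uniform sign or standard normal. Then
$$\|V\|_p\le(p-1)^{m/2}\|V\|_2\quad(p\ge2),\qquad\|V\|_2\le3^m\|V\|_1.\tag{4.4}$$
By Minkowski's inequality and (4.2), this also holds for coefficients in a Euclidean space.

The norm $\|A\|$ of a tensor is the Euclidean norm of its entries. A tensor is *off-diagonal* if all entries with a repeated index vanish. In Lemmas 4.2 to 4.4 let
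$$R(w)=\sum_{k=0}^m\langle A_k,w^{\otimes k}\rangle,\qquad\|A_m\|=1,\qquad\max_k\|A_k\|\le K,\tag{4.5}$$
where the $A_k$ are symmetric off-diagonal tensors on $\mathbb R^d$. Let $x,y$ be independent standard normal vectors in $\mathbb R^d$, and define
$$M(T)=\mathbb E\max_{|u|\le T}R(x+u).$$

**Lemma 4.2.** If $M(T)\ge2$, then $\mathbb P(R(x+y)\ge1)\ge cK^{-4}e^{-2T^2}$.

*Proof.* Let $u=u(x)$ be a measurable maximizer, and put $L=\exp(\langle u,y\rangle-|u|^2/2)$. Then $\mathbb EL^2\le e^{T^2}$. By multilinearity $\mathbb ER(x+u+y)=\mathbb ER(x+u)\ge2$. Shifting $y$ conditionally on $x$, and using Hölder's inequality and (4.4), we get
$$1\le\mathbb E\big[(R(x+y)-1)_+L\big]\le CK\,\mathbb P(R(x+y)\ge1)^{1/4}e^{T^2/2}.\qquad∎$$

For cubic polynomials a shift of length $CK$ suffices.

**Lemma 4.3.** If $m=3$, then $M(T)\ge2$ for some $T\le CK$.

*Proof.* Let $N\ge1$ be an integer, put $T=2\sqrt N$, and suppose that $M(T)<2$. We show that $N\le CK^2$, which proves the lemma. By adding unused variables we may assume $d\ge N$.

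*Step 1: the quadratic part dominates the odd part.* Put $B=-A_2$, and let $R_{\rm odd}(w)=\langle A_1,w\rangle+A_3(w,w,w)$. Let $D_0(x)=\max_{|u|\le T}R(x+u)_+$. Then
$$\mathbb ED_0(x)\le M(T)+\mathbb E|R(x)|\le CK.$$
We have $R(\pm w)=A_0-w^\top Bw\pm R_{\rm odd}(w)$. Hence, for all $|u|\le T$,
$$|R_{\rm odd}(x+u)|\le D(x)+2u^\top Bx+u^\top Bu,\tag{4.6}$$
where $D(x)=D_0(x)+D_0(-x)+|A_0|+|x^\top Bx|$. Since $B$ is off-diagonal, $\mathbb ED(x)\le CK$.

*Step 2: the leading eigenvalues.* Let $b_1\ge b_2\ge\dots$ be the eigenvalues of $B$, with orthonormal eigenvectors $e_i$. Let $\Pi$ be the projection on the span of those $e_i$ with $i\le N$ and $b_i>0$. On the event $|\Pi x|\le T$, the choice $u=-\Pi x$ in (4.6) gives
$$\sum_{i\le N}b_i^+\langle x,e_i\rangle^2\le D(x).$$
For each $e_i$ in the range of $\Pi$,
$$\mathbb E\big[\langle x,e_i\rangle^21_{[|\Pi x|>T]}\big]\le T^{-2}\,\mathbb E\big[\langle x,e_i\rangle^2|\Pi x|^2\big]\le\frac{N+2}{4N}\le\frac34.$$
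So $\sum_{i\le N}b_i^+\le CK$. The nonincreasing numbers $\lambda_i=b_i^++K/N$ therefore satisfy
$$\sum_{i\le N}\lambda_i\le CK,\qquad\lambda_N\le CK/N.\tag{4.7}$$

*Step 3: separating the degrees.* Put $\ell_x(u)=\langle A_1,u\rangle+3A_3(x,x,u)$. Applying (4.6) to $u$ and $-u$ gives
$$|\ell_x(u)+A_3(u,u,u)|\le D(x)+u^\top Bu.$$
We use this for $u$ and $u/2$. With $B^+$ the positive part of $B$, we obtain
$$|\ell_x(u)|+|A_3(u,u,u)|\le C\big(D(x)+u^\top B^+u\big),\qquad|u|\le T.\tag{4.8}$$
Write $a_{ijk}=A_3(e_i,e_j,e_k)$.

*Step 4: entries with an index above $N$.* If $|u|\le T$ and $u$ lies in the span of the $e_k$ with $k>N$, then $u^\top B^+u\le CK$ by (4.7). Maximizing (4.8) over these $u$ and taking expectations gives
$$T\,\mathbb E\Big(\sum_{k>N}\ell_x(e_k)^2\Big)^{1/2}\le CK.$$
In the original coordinates $\ell_x(e_k)$ is multilinear in $x$, and $\mathbb E\ell_x(e_k)^2\ge18\sum_{i,j}a_{ijk}^2$. By (4.4),
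$$\sum_{i,j}\sum_{k>N}a_{ijk}^2\le CK^2/N.\tag{4.9}$$

*Step 5: the other entries.* Take expectations in (4.8) and polarize. For $|u|,|v|,|w|\le T/3$ this gives
$$|A_3(u,v,w)|\le C\big(K+u^\top B^+u+v^\top B^+v+w^\top B^+w\big).$$
Let $i\le j\le N$. Choose $u=(T/3)\sqrt{\lambda_j/\lambda_i}\,e_i$ and $v=(T/3)e_j$, and let $w$ have length $T/3$ and lie in the span of the $e_k$ with $k\ge j$. The right side is then at most $CT^2\lambda_j$. Maximizing over $w$ gives
$$\sum_{k\ge j}a_{ijk}^2\le C\lambda_i\lambda_j/N.$$
By (4.7), the sum of these bounds over $i\le j\le N$ is at most $CK^2/N$. Together with (4.9) and the symmetry of $A_3$, this yields $1=\|A_3\|^2\le CK^2/N$. ∎

For higher degree we look for a product of tensors that is correlated with $A_m$ and whose factors cannot be split further. The norms involved are those of Latała (2006). The idea of splitting until all contractions are small also appears in De and Servedio (2014).

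**Lemma 4.4.** If $m\ge3$ is odd, then $M(T)\ge2$ for some $T\le CK^C$.

*Proof.* *Step 1: choice of the factors.* For $1\le s\le m$ let
$$N_s=\max\langle A_m,G_1\otimes\dots\otimes G_s\rangle,$$
where the $G_b$ are tensors of norm one with positive orders $d_b$ summing to $m$. Then $N_1=1$. Put $N_{m+1}=0$. For a large constant $C_1\ge1$, define
$$\delta_1=1,\qquad\delta_{s+1}=\big(\delta_s/(C_1K)\big)^{m^2+1}.$$
Fix the largest $s$ with $N_s\ge\delta_s$, and fix maximizers $G_1,\dots,G_s$.

By maximality, the contraction of $A_m$ with all factors except $G_b$ equals $N_sG_b$. So $G_b$ is symmetric and off-diagonal. Moreover, for unit tensors $G',G''$ of positive orders summing to $d_b$,
$$|\langle G_b,G'\otimes G''\rangle|\le N_{s+1}/N_s\le\delta_{s+1}/\delta_s=:\eta.\tag{4.10}$$

*Step 2: the shift.* Let $z\in[-1,1]^s$ and $|t|=C_1K/\delta_s$. Define the random vector
$$u=\sum_{b=1}^sz_b\,t^{d_b}\,G_b(\,\cdot\,,x,\dots,x).$$
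We evaluate
$$\mathbb ER(x+u)=\sum_{k=0}^m\sum_{j=0}^k\binom kj\,\mathbb E\langle A_k,u^{\otimes j}\otimes x^{\otimes(k-j)}\rangle$$
by Wick's formula, as a sum over pairings of the factors $x$. Each term is a complete contraction of $A_k$ and $j$ tensors $G_{b_1},\dots,G_{b_j}$. The first index of each $G_{b_r}$ is contracted with $A_k$. A pairing within one tensor contributes zero, because all tensors are off-diagonal. Two kinds of pairings remain.

Suppose that two of the $G$'s share an index. Contract these two along all their shared indices. Their first indices are not among these, so by (4.10) the result has norm at most $\eta$. Contracting any two tensors along all their shared indices gives a norm of at most the product of their norms. Hence all pairings of this kind together contribute at most
$$C\eta K|t|^{m^2}=C/C_1$$
in absolute value.

In the other pairings every index of every $G_{b_r}$ is contracted with $A_k$. This forces $d_{b_1}+\dots+d_{b_j}=k$, and there are then $(k-j)!$ such pairings. Their total contribution is $\sum_kt^kp_k(z)$, where
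$$p_k(z)=\sum_{j=0}^k\frac{k!}{j!}\sum_{d_{b_1}+\dots+d_{b_j}=k}z_{b_1}\cdots z_{b_j}\,\langle A_k,G_{b_1}\otimes\dots\otimes G_{b_j}\rangle.$$

We have $|p_k(z)|\le CK$. The coefficient of $z_1\cdots z_s$ in $p_m$ is $m!N_s$. All norms on the polynomials of degree at most $m$ in $s\le m$ variables are equivalent, so we can choose $z$ with $|p_m(z)|\ge c\delta_s$. Since $m$ is odd, we can choose the sign of $t$ such that $t^mp_m(z)>0$. Then
$$\mathbb ER(x+u)\ge(cC_1-C)K|t|^{m-1}-C/C_1.$$
Here $c$ and $C$ do not depend on $C_1$. We fix $C_1$ so large that the right side is at least $3$.

*Step 3: truncation.* By (4.4), $\|u\|_{4m}\le C|t|^m$. Also,
$$|\langle A_k,u^{\otimes j}\otimes x^{\otimes(k-j)}\rangle|\le|u|^j\,\|A_k(\,\cdot\,,\dots,\cdot\,,x,\dots,x)\|,$$
and the last factor has $L^4$-norm at most $CK$. Thus $\|R(x+u)-R(x)\|_2\le CK|t|^{m^2}$. The admissible shift $u1_{[|u|\le T]}$ gives
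$$M(T)\ge3-CK|t|^{m^2}\,\mathbb P(|u|>T)^{1/2}\ge3-CK|t|^{m^2+m}/T.$$
The recursion for $\delta_s$ has fewer than $m$ steps, so $|t|\le CK^C$. The claim follows. ∎

The last lemma turns examples on finite sets into examples with Lipschitz kernels.

**Lemma 4.5.** Let $(\zeta_i)$ be a stationary sequence in a finite set, with marginal law $\mu$. Let $f$ be a kernel on this set with values $\pm1$ and $\int f\,d\mu^{\otimes m}=0$. For every Pareto distribution $F$ there are a stationary sequence $(X_i)$ with marginal $F$ and a Lipschitz kernel $h$ that satisfy Theorem 2.2(a), such that almost surely
$$\hat\xi_n\le\xi\iff U_n(f)\ge0.$$
Here $U_n(f)$ is computed from $\zeta_1,\dots,\zeta_n$. If $(\zeta_i)$ is i.i.d. or geometrically strongly mixing, then so is $(X_i)$.

*Proof.* Partition $[0,1]$ into intervals $I_a$ of length $\mu(a)$, and let $a(u)$ be the label of the interval containing $u$. Let $V_i$ be the point of $I_{\zeta_i}$ at a uniform relative position, the positions being i.i.d. and independent of $(\zeta_i)$. Put $X_i=F^{-1}(V_i)$. The independent randomization does not increase the mixing coefficients.

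Let $\tau$ be the piecewise linear function that equals $1$ at the endpoints and $0$ at the midpoint of each interval. With $u_i=F(x_i)$, define
$$h(x_1,\dots,x_m)=-f(a(u_1),\dots,a(u_m))\,\big(1-\max_i\tau(u_i)^m\big).$$
As a function of $(u_1,\dots,u_m)$ this is Lipschitz on each box and vanishes on its boundary. Since $F$ is Lipschitz, so is $h$.

At $m$ distinct variables among the $X_i$ and $Y_j$, the second factor is uniform on $[0,1]$ and independent of the labels. This gives Theorem 2.2(a) and $\xi=0$. Finally, $h\le0$ holds almost surely exactly when $f=1$, so (2.1) applies. ∎

## 5 Proofs

**Proof of Theorem 2.1.** The lower bounds follow from (2.1) and Theorem 2.3, applied to $f$ and $-f$ with $v=1$.

For the upper bounds we may assume that $n$ is large. By Lemma 4.5 it suffices to work on a finite probability space. As in the extremal examples for sums (Feige, 2006), we balance a small negative drift by a rare observation.

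Suppose that $f_0$ is a kernel with values $\pm1$ and mean $-\eta<0$. Add a new point $*$ with probability
$$\epsilon=1-(1+\eta)^{-1/m}\le\eta/m,$$
and multiply the other probabilities by $1-\epsilon$. Let $f=1$ if some argument is $*$, and let $f=f_0$ otherwise. Then $f$ has mean $1-(1-\epsilon)^m(1+\eta)=0$. Its first Hoeffding projection equals $1$ at $*$, so the asymptotic variance is positive. Moreover,
$$\mathbb P(U_n(f)\ge0)\le n\eta/m+\mathbb P(U_n(f_0)\ge0),\tag{5.1}$$
where the last probability refers to a sample from the original space. It remains to choose $f_0$.

*Even $m$.* Let the observations $(r_i,w_i)$ be uniform on $\{-1,1\}\times\mathbb Z_L$. Put $\chi=r_1\cdots r_m$ and
$$f_0=-\chi-2\cdot1_{[\chi=-1,\ w_1+\dots+w_m=0]}.$$
This kernel has values $\pm1$, and $\eta=1/L$.

Let $E_k$ be the $k$-th elementary symmetric polynomial of $r_1,\dots,r_n$. It satisfies the Krawtchouk recursion
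$$E_1E_k=(k+1)E_{k+1}+(n-k+1)E_{k-1}.$$
By induction, $m!\,n^{-m/2}E_m$ is a monic polynomial of degree $m$ in $E_1/\sqrt n$ with coefficients bounded by $C$. As $m$ is even, it is bounded below. Thus $-U_n(\chi)\le C_0n^{-m/2}$ for every sample, with a constant $C_0$.

Choose $L=\lfloor n^{m/2}/(2C_0)\rfloor$. Let $N$ count the $m$-subsets on which the indicator in $f_0$ equals one. These events have probability $1/(2L)$ and are pairwise independent. So $\operatorname{Var}N\le\mathbb EN=\binom nm/(2L)$. If $N>\mathbb EN/2$, then
$$U_n(f_0)<C_0n^{-m/2}-1/(2L)\le0.$$
By Chebyshev's inequality, $\mathbb P(U_n(f_0)\ge0)\le4/\mathbb EN\le Cn^{-m/2}$. Now (5.1) gives the upper bound in (a).

*Odd $m$.* Put $\eta_0=\big(2m\log n/\binom nm\big)^{1/2}$. Let the observations be uniform on $\{1,\dots,L\}$. Choose the values of $f_0$ on the multisets of size $m$ as independent signs with mean $-\eta_0$.

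If the observations are distinct, $U_n(f_0)$ is an average of $\binom nm$ independent signs. The inequality of Hoeffding (1963) shows that, averaged over $f_0$,
$$\mathbb P(U_n(f_0)\ge0)\le n^2/L+\exp\Big(-\binom nm\eta_0^2/2\Big)\le2n^{-m}$$
for large $L$. By Markov's inequality, a random $f_0$ satisfies $\mathbb P(U_n(f_0)\ge0)\le4n^{-m}$ with probability at least $1/2$. The mean of $f_0$ over $\{1,\dots,L\}^m$ has expectation $-\eta_0$ and variance at most $m!L^{-m}$. So for large $L$ one of these kernels also has $\eta\in[\eta_0/2,2\eta_0]$. Now (5.1) gives the upper bound in (b). ∎

**Proof of Theorem 2.2.** On $\mathbb Z_6$ define
$$\varphi(a,b)=\tfrac43\cos\big(\pi(a-b)/3\big)-\tfrac13(-1)^{a-b}.$$
This equals $1$ if $a-b\in\{0,\pm1\}$ and $-1$ otherwise. In particular it has mean zero in each argument.

We concatenate independent cycles. Each cycle is either $(a,a+3)$ or $(a,a+2,a+4)$, with equal probabilities and with $a$ uniform on $\mathbb Z_6$. The current value, the cycle length and the position in the cycle form an irreducible finite Markov chain. It is aperiodic, since the start of a cycle of length $2$ can recur after $2$ or $5$ steps. The stationary sequence of values $(a_i)$ is therefore geometrically strongly mixing. Its marginal is uniform by rotation invariance.

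Let $\omega=e^{\mathrm i\pi/3}$. The sum of $\omega^{a_i}$ over a complete cycle is zero, and over part of a cycle it has modulus at most one. Hence $|\sum_{i\le n}\omega^{a_i}|\le2$, and
$$\sum_{i\ne j}\varphi(a_i,a_j)=\frac43\Big|\sum_i\omega^{a_i}\Big|^2-\frac13\Big(\sum_i(-1)^{a_i}\Big)^2-n\le\frac{16}3-n.$$
It follows that
$$U_n(\varphi)\le-1/(9n)\qquad\text{for all }n\ge6.\tag{5.2}$$
Lemma 4.5 proves the theorem for $m=2$.

For $m\ge3$ let $L=\binom m2$. Attach to the $a_i$ i.i.d. labels $w_i$ that are uniform on $\{0,\dots,L-1\}$ and independent of $(a_i)$. Define $f=1$ if
$$(w_1+\dots+w_m)\bmod L\ <\ \#\{1\le i<j\le m:\varphi(a_i,a_j)=1\},$$
and $f=-1$ otherwise. Integrating $f$ over any single label gives $\bar f=L^{-1}\sum_{i<j}\varphi(a_i,a_j)$. So $f$ is centered under the product law, and $U_n(\bar f)=U_n(\varphi)$.

Condition on $(a_i)$ and expand $U_n(f-\bar f)^{2r}$ for an integer $r\ge1$. A term has mean zero unless each of its indices occurs at least twice, which leaves $O(n^{mr})$ terms. Thus $\mathbb EU_n(f-\bar f)^{2r}=O(n^{-mr})$. By (5.2) and Markov's inequality,
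$$\mathbb P(U_n(f)\ge0)=O(n^{(2-m)r}).$$
Lemma 4.5, applied to $\zeta_i=(a_i,w_i)$, completes the proof. ∎

**Proof of Theorem 2.3.** Constants in this proof may also depend on $v$. Some $\sigma_j^2$ is at least $2^{-m}v$, so Lemma 4.1 gives
$$\mathbb P(U_n>0)\ge cn^{1-m/2}$$
for every $m\ge2$. This settles even $m$. For odd $m$ it allows us to assume that $n$ is large.

Let $m$ be odd. Put $\kappa=\kappa_m$, $W=n^{m/2}U_n$ and $K=1+\mathbb E|W|$. Let $c_0\in(0,1]$ be a constant to be chosen. If $K>c_0(\log n)^\kappa$, the claim follows from Lemma 4.1(b). So assume that
$$K\le c_0(\log n)^\kappa.\tag{5.3}$$
We show that then $\mathbb P(W>0)\ge cn^{-1/8}$, which is more than we need.

*Step 1: the last Hoeffding term carries the variance of $f$.* Lemma 4.1(a) gives $\sigma_j^2\le CKn^{-1/2}$ for $j<m$. Hence $\sigma_m^2\ge v/2$ for large $n$.

*Step 2: reduction to random signs.* Let $\mathcal X=(X_i^+,X_i^-)_{i\le n}$ consist of $2n$ independent observations, and let $\varepsilon_i$ be independent uniform signs. We may take $X_i=X_i^{\varepsilon_i}$. Given $\mathcal X$,
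$$W=W(\varepsilon)=\sum_{|S|\le m}a_S\prod_{i\in S}\varepsilon_i.$$
For $|S|=m$ the coefficient is
$$a_S=n^{m/2}\binom nm^{-1}2^{-m}\sum_{e\in\{-1,1\}^S}\Big(\prod_{i\in S}e_i\Big)f\big((X_i^{e_i})_{i\in S}\big).$$
In particular $|a_S|\le Cn^{-m/2}$. In this sum the lower Hoeffding terms of $f$ cancel, and the $2^m$ terms involving $g_m$ are orthogonal. So $\sum_{|S|=m}a_S^2$ is at most $C$ and has expectation at least $2^{-m}\sigma_m^2$. It is therefore at least $c$ with probability at least $c$.

By (4.4), $\mathbb E(\sum_Sa_S^2)^{1/2}\le3^mK$. Markov's inequality now shows that, with probability at least $c$, both
$$\sum_{|S|=m}a_S^2\ge c\qquad\text{and}\qquad\sum_Sa_S^2\le CK^2\tag{5.4}$$
hold. Fix such an $\mathcal X$.

*Step 3: passage to normal variables.* We use the replacement argument of Mossel, O'Donnell and Oleszkiewicz (2010). Put $\iota_i=\sum_{S\ni i}a_S^2$ and $J=\{i:\iota_i>n^{-1/2}\}$. By (5.4), $\sum_i\iota_i\le CK^2$ and $|J|\le CK^2\sqrt n$. The sets of size $m$ that meet $J$ contribute at most $C|J|/n=o(1)$ to the first sum in (5.4).

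Let $\widetilde W$ arise from $W(\varepsilon)$ by replacing the $\varepsilon_i$ with $i\notin J$ by independent standard normal variables. Condition on $(\varepsilon_i)_{i\in J}$. Then $\widetilde W$ is a multilinear Gaussian polynomial whose part of degree $m$ has norm at least $c$. With probability at least $1/2$ its full $L^2$-norm is at most $CK$. Theorem 2.4 gives constants $c_1,C_2>0$, not depending on $c_0$, such that
$$\mathbb P(\widetilde W\ge c_1\mid\mathcal X)\ge\tfrac12\exp(-C_2K^{1/\kappa}).$$
Choose $c_0$ with $C_2c_0^{1/\kappa}\le1/8$. By (5.3) the right side is then at least $\frac12n^{-1/8}$.

Fix a smooth function $\phi$ with $1_{[c_1,\infty)}\le\phi\le1_{(0,\infty)}$, and replace the signs one at a time. The polynomial is affine in the $i$-th variable. Its slope $D_i$ is independent of that variable and has second moment $\iota_i$. A sign and a standard normal variable have the same first two moments. By Taylor's formula and (4.4), the $i$-th replacement changes the expectation of $\phi$ by at most $C\,\mathbb E|D_i|^3\le C\iota_i^{3/2}$. The sum over $i\notin J$ is at most $CK^2n^{-1/4}$. Hence
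$$\mathbb P(W>0\mid\mathcal X)\ge\tfrac12n^{-1/8}-CK^2n^{-1/4}\ge\tfrac14n^{-1/8}$$
for large $n$. Integration over the event (5.4) completes the proof. ∎

**Proof of Theorem 2.4.** Put $R(w)=\sqrt{m!\,2^m}\,Q(w/\sqrt2)/\|Q_m\|_2$. This polynomial has the form (4.5), with $CK$ in place of $K$. Since $(x+y)/\sqrt2$ is standard normal,
$$\mathbb P\big(Q\ge(m!\,2^m)^{-1/2}\|Q_m\|_2\big)=\mathbb P(R(x+y)\ge1).$$
By Lemma 4.4 we have $M(T)\ge2$ for some $T\le CK^\theta$, where $\theta\ge1$ depends only on $m$. By Lemma 4.3 we can take $\theta=1$ if $m=3$. Since $K\ge1$, Lemma 4.2 gives the claim with $\kappa_m=1/(2\theta)$. ∎

## References

Alon, N., Gutin, G. and Krivelevich, M. (2004). Algorithms with large domination ratio. *J. Algorithms* 50, 118–131.

Berger, B. (1997). The fourth moment method. *SIAM J. Comput.* 26, 1188–1207.

Brazauskas, V. and Serfling, R. (2000). Robust estimation of tail parameters for two-parameter Pareto and exponential models via generalized quantile statistics. *Extremes* 3, 231–249.

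Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

De, A. and Servedio, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. 46th ACM Symposium on Theory of Computing*.

Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 389–412.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 964–984.

Fischer, S. (2017). Generalized linear statistics for near epoch dependent processes with application to EGARCH-processes. arXiv:1705.04545.

Fischer, S., Fried, R. and Wendler, M. (2014). Multivariate generalized linear-statistics of short range dependent data. arXiv:1412.0379.

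Giraudo, D. (2026). Functional central limit theorems for $U$-statistics of beta-mixing data. arXiv:2605.30999.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Kuchibhotla, A. K. (2021). Median bias of M-estimators. arXiv:2106.00164.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2023). Median regularity and honest inference. *Biometrika* 110, 831–838.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86, 586–622.

Kwapień, S. (1987). Decoupling inequalities for polynomial chaos. *Ann. Probab.* 15, 1062–1071.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34, 2315–2331.

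Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Serfling, R. (1984). Generalized L-, M-, and R-statistics. *Ann. Statist.* 12, 76–86.

Wendler, M. (2011). Bahadur representation for U-quantiles of dependent data. *J. Multivariate Anal.* 102, 1064–1079.
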